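\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[font=small,labelfont=bf,labelsep=period]{caption}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Search}{\operatorname{SEARCH}}

\title{Min-Plus Products with Few Monge Violations\\by Comparing Neighboring Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A,B$ be explicit $n\times n$ matrices with finite entries, suppose that $s$ of the adjacent Monge inequalities fail in $B$, and put $L=\lceil\log_2(n+1)\rceil$. Chen proved that the min-plus product $A\otimes B$, with the smallest witness of every entry, can be found in $\Oh(n^2L+nsL^3)$ time and $\Oh(n^2)$ space. We give a short proof of this theorem, with the better time bound $\Oh(n^2L+nsL^2)$. The algorithm halves the columns recursively and compares neighboring candidate rows in the middle column, skipping a comparison when a violation lies between the two rows. A violation then adds at most one candidate per level of the recursion. The only data structures are sorted lists and a table of prefix counts.

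After a change to one line, the recursion also finds an optimal contiguous partition. For block costs given by a constant-time Monge oracle and $r$ signed rectangles, it uses $\Oh((n+r)L^2)$ time and $\Oh(n+r)$ working space.
\end{abstract}

\section{Introduction}

A row of a min-plus product $A\otimes B$ consists of the column minima of $B$ after an offset has been added to each row of $B$. If $B$ is Monge, the minimizing row moves monotonically with the column, and SMAWK~\cite{SMAWK} finds all these minima in linear time. A single failed Monge inequality can destroy the monotonicity, so it is natural to ask how much time each failure costs.

Following Chen~\cite{Chen}, we count the failures in an array $C$ through the differences
\[
\Delta C_{p,q}=C(p+1,q)+C(p,q+1)-C(p,q)-C(p+1,q+1).
\]
A cell $(p,q)$ with $\Delta C_{p,q}<0$ is \emph{negative}, and $s(C)$ is the number of negative cells. Nothing is assumed about the size of the differences or the number of positive ones. Chen's main theorem shows that, for each row of the product, a negative cell costs only polylogarithmic time. Its proof uses a dynamic lower envelope. We show that a recursion with one comparison rule suffices.

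\subsection{Main results}

Throughout, $L=\lceil\log_2(n+1)\rceil$, all algorithms are deterministic, and exact arithmetic has unit cost. Table~\ref{tab:summary} compares the bounds.

\begin{table}[ht]
\centering\small
\caption{Bounds for finite costs and constant-time oracles. The space bounds agree with those of~\cite{Chen}, except in the last row, where the earlier bound is $\Oh(n+sL)$.}
\label{tab:summary}
\setlength{\tabcolsep}{4pt}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{.17\linewidth}>{\raggedright\arraybackslash}Xlll@{}}
\toprule
\textbf{Problem}&\textbf{Input}&\textbf{Time in \cite{Chen}}&\textbf{Time here}&\textbf{Space}\\
\midrule
Matrix product (Thm.~\ref{thm:product})&Explicit $A,B$ and $s=s(B)$&$\Oh(n^2L+nsL^3)$&$\Oh(n^2L+nsL^2)$&$\Oh(n^2)$\\
Vector product (Thm.~\ref{thm:rect})&Monge oracle, $r$ rectangles&$\Oh(nL+rL^3)$&$\Oh(nL+rL^2)$&$\Oh(n+r)$\\
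Partition (Thm.~\ref{thm:rect})&Monge oracle, $r$ rectangles&$\Oh((n+r)L^3)$&$\Oh((n+r)L^2)$&$\Oh(n+r)$\\
Partition (Thm.~\ref{thm:list})&Cost oracle, list of all $s$ negative cells&$\Oh((n+s)L^3)$&$\Oh((n+s)L^2)$&$\Oh(n+s)$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Matrix products.}
Theorem~\ref{thm:product} is Theorem~3.5 of~\cite{Chen} with $L^3$ replaced by $L^2$. It keeps the arbitrary left factor, the real entries, the smallest witnesses and the quadratic space. Its complete proof is Lemma~\ref{lem:split} and the three paragraphs that follow the theorem, and it relies on no outside result.

\paragraph{Oracles and partitions.}
Sections~\ref{sec:seq} and~\ref{sec:rect}, which the product theorem does not need, derive the other rows of the table from the same lemma. They cover Theorems~3.4 and~3.6 and Corollaries~3.7 and~3.8 of~\cite{Chen}. The lower bounds in that paper are separate results, and we do not revisit them.

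\subsection{The column recursion}

\paragraph{One deletion per pair.}
Each interval of columns receives a sorted list of candidate rows and must prepare a list for each of its halves. Take two neighbors in the list. If no negative cell lies between them within the interval, their difference is monotone there, so comparing them in the middle column removes one of them from one half. If a negative cell does lie between them, we do nothing.

\paragraph{Counting candidates.}
Copying the list to both halves doubles its length, and the deletions cancel almost all of that growth. What remains is one extra candidate for the interval and at most one for each of its negative cells. Every level of the recursion therefore handles $\Oh(n+sL)$ candidates.

\subsection{Related work}

\paragraph{Earlier proofs.}
Chen~\cite{Chen} subtracts weighted rectangles from a Monge array to represent $B$, proves that the lower envelopes of two ordered sets of rows cross at most once, and maintains the crossings in a balanced tree with lazy additions and nested binary searches. That tree builds on work of Russo~\cite{Russo}. Appendix~C.1 of~\cite{Chen} obtains the product values in a second way, by a reduction to Russo's data structure for implicit Monge products. We know of no other proof. Ours needs no decomposition of $B$, stores no envelope and locates no crossing. The algorithm of Gawrychowski, Gorbachev and Kociumaka~\cite{GGK} concerns a different setting, in which both factors are Monge and have few nonzero differences.

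\paragraph{Elimination by comparison.}
Using one comparison to discard a row on one side of a column is the basic step of SMAWK~\cite{SMAWK}, and making that comparison at a midpoint is the rule of the Li Chao tree~\cite{Li}. Independent comparisons between neighbors, and separate candidate lists for separate intervals, occur in parallel searches of totally monotone matrices; see Bradford, Fleischer and Smid~\cite{BFS} and Ding~\cite{Ding}. The closest idea we know for handling violations is the extended Li Chao tree of competitive programming~\cite{Extended}, which we cite from memory. Before adding a function on a range, it pushes the lines stored along the boundary of the range into both children, at a cost of $\Oh(\log^2n)$ per update. Our skipped comparisons play a similar role in a static setting. The contribution here is the rule for skipping and the count in Lemma~\ref{lem:split}, which together give Chen's theorem directly.

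\paragraph{Recurrences.}
Without negative cells, the partition recurrence can be solved in linear time~\cite{Wilber,LS}. In Section~\ref{sec:seq} we finish the left half before offering its states to the right half, which is the folklore divide-and-conquer scheme for online recurrences. The rectangle model and its applications are Chen's.

\section{Preliminaries}

Intervals consist of integers. A cost array $C$ has finite real entries $C(k,j)$, with row $k$ and column $j$. Its domain is either the square $[0,n-1]^2$ or the triangle $\mathcal T_n=\{(k,j):0\le k<j\le n\}$. A cell $(p,q)$ is \emph{legal} if $\Delta C_{p,q}$ is defined. This means $0\le p,q\le n-2$ on the square and $1\le p+1<q<n$ on the triangle. Only legal cells can be negative, and $C$ is \emph{Monge} if none is.

\paragraph{Column minima.}
Given row offsets $x_k$, write
\[
f(k,j)=x_k+C(k,j).
\]
The \emph{winner} of column $j$ is the smallest row that minimizes $f(k,j)$ over that column of the domain. On the square, the column minima form the vector $x\otimes C$, and the winners are its smallest witnesses. Row $i$ of $A\otimes B$ is the case $C=B$, $x_k=A_{ik}$. On the triangle, the partition recurrence
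\begin{equation}\label{eq:dp}
D[0]=0,\qquad D[j]=\min_{0\le k<j}\{D[k]+C(k,j)\}\quad(1\le j\le n)
\end{equation}
is the case $x_k=D[k]$. Following winners back from column $n$ gives the cuts of an optimal partition of $[1,n]$, where the block $(k,j]$ costs $C(k,j)$.

\paragraph{Model.}
Costs are only added, subtracted and compared. If the input entries and weights are polynomially bounded integers, then so are all computed values, and the bounds hold on the word RAM. Working space excludes the storage of an oracle.

\section{Matrix products and recurrences}

\subsection{Splitting a list of candidate rows}

Let $S$ be a list of legal cells that includes every negative cell of $C$, and let $S[a,b]$ consist of its cells $(p,q)$ with $a\le q<b$. A call of Algorithm~1 receives a column interval $[a,b]$ and a nonempty increasing list $R$ of rows. Two neighbors $k<k'$ in $R$ form a \emph{blocked} pair if some $(p,q)\in S[a,b]$ has $k\le p<k'$.

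\begin{center}
\begin{tabularx}{\linewidth}{@{}r@{\quad}X@{}}
\toprule
\multicolumn{2}{@{}l}{\textbf{Algorithm 1}\quad$\Search(a,b,R)$}\\
\midrule
1:&If $a=b$, report the first $k\in R$ minimizing $f(k,a)$, with its value, and return.\\
2:&Set $m=\lfloor(a+b)/2\rfloor$, and let $R^-$ and $R^+$ be copies of $R$.\\
3:&For each unblocked pair of neighbors $k<k'$ in $R$:\newline
\hspace*{1.5em}if $f(k,m)\le f(k',m)$, delete $k'$ from $R^-$; otherwise delete $k$ from $R^+$.\\
4:&$\Search(a,m,R^-)$.\\
5:&$\Search(m+1,b,R^+)$.\\
\bottomrule
\end{tabularx}
\end{center}

\begin{lemma}[Splitting]\label{lem:split}
Let $a<b$, and on the triangle assume $R\subseteq[0,a-1]$. Line~3 deletes no winner of a column in $[a,m]$ from $R^-$, and no winner of a column in $[m+1,b]$ from $R^+$. Both lists stay nonempty, and
\begin{equation}\label{eq:count}
|R^-|+|R^+|\le|R|+1+|S[a,b]|.
\end{equation}
\end{lemma}

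\begin{proof}
For an unblocked pair $k<k'$, put $g(j)=f(k,j)-f(k',j)$. If $a\le j<b$, then
\[
g(j+1)-g(j)=\sum_{p=k}^{k'-1}\Delta C_{p,j}\ge0,
\]
because the cells in the sum are legal and none of them is in $S$. If $g(m)\le0$, it follows that $g\le0$ on $[a,m]$, so the larger row $k'$ wins no column there. If $g(m)>0$, then $g>0$ on $[m+1,b]$, so $k$ wins no column there.

The list $R$ has $|R|-1$ pairs of neighbors. Their ranges $[k,k'-1]$ are disjoint, so each cell of $S[a,b]$ blocks at most one pair. Every unblocked pair makes one deletion. These deletions are distinct, since only the pair ending at a row can delete it from $R^-$, and only the pair starting at it can delete it from $R^+$. In particular, the first row stays in $R^-$ and the last stays in $R^+$. Subtracting at least $|R|-1-|S[a,b]|$ deletions from $2|R|$ gives~\eqref{eq:count}.
\end{proof}

\subsection{Matrix products}

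\begin{theorem}[Products with few negative cells]\label{thm:product}
Let $A,B$ be explicit $n\times n$ matrices with finite real entries, and let $s=s(B)$. Then $A\otimes B$ and the smallest witness of each entry can be computed in $\Oh(n^2L+nsL^2)$ time and $\Oh(n^2)$ space.
\end{theorem}

\begin{proof}
Take $C=B$ and let $S$ be its negative cells. In $\Oh(n^2)$ time, tabulate the prefix counts $P(k,j)=|\{(p,q)\in S:p<k,\ q<j\}|$. A pair $k<k'$ is blocked on $[a,b]$ exactly when $P(k',b)-P(k,b)-P(k',a)+P(k,a)>0$. A call therefore takes $\Oh(|R|)$ time apart from its recursive calls.

For each $i$, set $x_k=A_{ik}$ and run $\Search(0,n-1,(0,\dots,n-1))$. By Lemma~\ref{lem:split} and induction, every call's list contains the winners of its columns. Line~1 thus reports row $i$ of the product and its smallest witnesses.

Let $\Lambda_d$ be the total length of the lists at depth $d$. There are at most $2^d$ calls at this depth, and their column intervals are disjoint, so summing~\eqref{eq:count} gives
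\begin{equation}\label{eq:level}
\Lambda_0=n,\qquad \Lambda_{d+1}\le\Lambda_d+2^d+s.
\end{equation}
Since $d\le\lceil\log_2n\rceil\le L$, we obtain $\Lambda_d\le n+2^d+ds\le3n+sL$. The at most $L+1$ levels cost $\Oh(nL+sL^2)$ time for each of the $n$ rows of $A$. The lists on the recursion stack take $\Oh(nL)$ space, and $P$ and the output take $\Oh(n^2)$.
\end{proof}

The table $P$ depends only on $B$, so the vectors $x$ may also be supplied adaptively, at a cost of $\Oh(nL+sL^2)$ each. Moreover $\Lambda_d\le2^dn$, so a full product never takes more than $\Oh(n^3)$ time.

\subsection{Sequential partitioning}\label{sec:seq}

For the recurrence~\eqref{eq:dp}, the offsets of the rows $a,\dots,m$ become known during line~4. We pass these rows to the call in line~5. The next theorem also dispenses with the table $P$.

\begin{theorem}[Costs with a list of cells]\label{thm:list}
Suppose that an entry of $C$ can be queried in time $T$, and that we are given a list $S$ of $\sigma$ legal cells, possibly with repetitions, that includes every negative cell. The following can be computed in $\Oh(n+\sigma)$ working space.
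\begin{enumerate}
\item On the square, $x\otimes C$ and its smallest witnesses, for any $x\in\mathbb R^n$, in $\Oh((nL+\sigma L^2)(1+T))$ time.
\item On the triangle, all values in~\eqref{eq:dp} and an optimal partition, in $\Oh((n+\sigma)L^2(1+T))$ time.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~1 uses Algorithm~1 as before. For part~2, run $\Search(1,n,(0))$, appending the rows $a,\dots,m$ to $R^+$ just before line~5. The following invariant holds on entry to a call:
\begin{quote}
The values $D[0],\dots,D[a-1]$ are known, $R\subseteq[0,a-1]$, and $R$ contains every row smaller than $a$ that wins a column in $[a,b]$.
\end{quote}
It holds initially. When $a=b$, it makes line~1 compute $D[a]$ and its winner. When $a<b$, Lemma~\ref{lem:split} gives the invariant for the left call, which by induction computes $D[a],\dots,D[m]$. If a column in $[m+1,b]$ has a winner smaller than $m+1$, that row either survives in $R^+$ or is appended. Hence the invariant also holds for the right call.

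\emph{Time.} Bucket sort $S$ by $p$, and give each call its sublist $S[a,b]$ in this order. Merging it with $R$ identifies the blocked pairs. A call then costs $\Oh((|R|+|S[a,b]|+b-a)(1+T))$, and the terms $|S[a,b]|+b-a$ sum to at most $\sigma+n$ on each level. In part~1, \eqref{eq:level} holds with $\sigma$ in place of $s$. In part~2, at most $n$ rows are appended per level, so $\Lambda_{d+1}\le\Lambda_d+2^d+\sigma+n$ and $\Lambda_d=\Oh((n+\sigma)L)$. Summing over the levels gives both bounds.

\emph{Space.} Use linked lists, and let every call hand back its two input lists when it returns. A caller moves the required rows and cells into the lists of a child and retains only the others. Afterwards it removes any rows it appended and merges the returned lists with what it retained. It repeats the comparisons of line~3 to form the list for the second child. This changes the time by a constant factor. Appended rows exceed all rows already on the stack, so each row and each item of $S$ is stored at most once on the stack.
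\end{proof}

\subsection{Rectangle corrections}\label{sec:rect}

Now let the costs be given as
\begin{equation}\label{eq:rect}
C(k,j)=M(k,j)+\sum_{\ell=1}^r\alpha_\ell\ind{k\in I_\ell}\ind{j\in J_\ell},
\end{equation}
where $M$ is Monge and can be queried in time $T$, the sets $I_\ell,J_\ell$ are intervals, and the weights $\alpha_\ell$ are real. The only new task is to evaluate $f$.

\begin{theorem}[Costs with signed rectangles]\label{thm:rect}
For costs given by~\eqref{eq:rect}, both parts of Theorem~\ref{thm:list} hold with $r$ in place of $\sigma$.
\end{theorem}

\begin{proof}
As in~\cite{Chen}, let $Q_{p,q}(k,j)=\ind{k\le p}\ind{j>q}$. Each rectangle is a signed sum of four such terms. If $(p,q)$ is not legal, then $Q_{p,q}$ is a function of $k$ plus a function of $j$ on the domain. Indeed, either one of its factors is constant, or the domain is the triangle and $q\le p+1$, in which case $Q_{p,q}(k,j)=\ind{k\le p}-\ind{j\le q}$. Tabulate the total of these row and column functions by prefix sums in $\Oh(n+r)$ time and absorb it into $M$, leaving $\Delta M$ unchanged. We obtain
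\[
C=M+\sum_{(p,q)\in S}w_{p,q}Q_{p,q}
\]
for a list $S$ of at most $4r$ legal cells, each item carrying its own weight. Since $\Delta Q_{p,q}$ vanishes away from $(p,q)$, the list includes every negative cell of $C$.

Run the algorithm of Theorem~\ref{thm:list}, and let a call on $[a,b]$ store with each $k\in R$ the number
\[
y_k=x_k+\sum_{(p,q)\in S:\ q<a,\ p\ge k}w_{p,q}.
\]
At the root, $y_k=x_k$. For $j\in[a,b]$ we have
\begin{equation}\label{eq:eval}
f(k,j)=y_k+M(k,j)+\sum_{(p,q)\in S[a,b]:\ q<j,\ p\ge k}w_{p,q}.
\end{equation}
For fixed $j$, one backward merge of the row list with $S[a,b]$ evaluates the last sum for all rows by a running total. This supplies the values needed in lines~1 and~3.

The left child inherits the numbers $y_k$. A row $k\in[a,m]$ is appended with $y_k=x_k$, which agrees with the definition because a legal cell of the triangle with $q<a$ has $p<a\le k$. We then add the last sum of~\eqref{eq:eval}, with $j=m+1$, to $y_k$ for every row passed to the right child, and subtract it again on return. All of this fits within the time and space already charged to the call.
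\end{proof}

\begin{corollary}[Constrained partitions]\label{cor:constraints}
Let $C$ be given by~\eqref{eq:rect} on the triangle. If each state $j$ must choose its predecessor in a given interval $F_j\subseteq[0,j-1]$, an optimal partition can be found, or infeasibility detected, in $\Oh((n+r)L^2(1+T))$ time and $\Oh(n+r)$ working space. The optimum over partitions into exactly $K$ blocks, $1\le K\le n$, takes $K$ times this time and the same space, with $\Oh(Kn)$ further space to recover the cuts.
\end{corollary}

\begin{proof}
The preceding proofs apply unchanged to costs in $\mathbb R^2$ with the lexicographic order. Replace each cost $c$ by $(0,c)$, and add $(1,0)$ to the forbidden transitions using at most two rectangles per column. The optimum has first coordinate zero exactly when a feasible partition exists, and its second coordinate is then the least feasible cost.

For $K$ blocks, compute the layers $D_t[j]=\min_{k<j}\{D_{t-1}[k]+C(k,j)\}$ in turn, using the triangular recursion with offsets $x_k=D_{t-1}[k]$. Set $D_0[0]=(0,0)$, and give the impossible states $D_0[j]$ and $D_t[0]$, for $j,t>0$, the value $(1,0)$. Two consecutive layers suffice for the values, and the winners of all layers give the cuts.
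\end{proof}

\section{Applications}

The saved logarithm carries over to the clustering problems that Chen reduces to~\eqref{eq:rect}. We record their common form, with Chen's reduction.

\begin{corollary}[Convex block costs with rewards]\label{cor:rewards}
Let the vertices $1,\dots,n$ have nonnegative masses with prefix sums $V_0=0,V_1,\dots,V_n$, and let $\phi$ be convex on $\mathbb R_{\ge0}$ and computable in constant time. Given $h$ nonempty vertex sets $e$ of total size $N$ with rewards $w_e$, an optimal contiguous partition for
\[
C(k,j)=\phi(V_j-V_k)-\sum_{e\subseteq(k,j]}w_e
\]
can be found in $\Oh(N+(n+h)L^2)$ time and $\Oh(n+h)$ working space.
\end{corollary}

\begin{proof}
At a legal cell, the first term has difference $\phi(z)+\phi(z+u+v)-\phi(z+u)-\phi(z+v)$ for some $z,u,v\ge0$, and this is nonnegative by convexity. The condition $e\subseteq(k,j]$ describes the rectangle $k<\min e$, $j\ge\max e$. Apply Theorem~\ref{thm:rect} with $r=h$.
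\end{proof}

For example, take weighted degrees as masses, $\phi(z)=z^2$, and a reward of $4Wb_e$ for an edge of weight $b_e\ge0$, where $W>0$ is the total weight of a loopless graph. The total cost is $-4W^2$ times the modularity. A contiguous partition of maximum modularity in a given vertex order is therefore found in $\Oh((n+|E|)L^2)$ time, where $E$ is the edge set.

\section{Conclusions and open problems}

The product theorem follows from two facts about neighboring candidates: an unblocked pair gives one deletion, and a negative cell blocks at most one pair per level. Two questions remain.
\begin{enumerate}
\item \textbf{The cost of a negative cell.} Our count lets the extra candidate created on one level survive on all later levels. Can $sL^2$ be reduced to $sL$ per vector?
\item \textbf{A linear term in $n$.} For $s=0$ our bounds, like those of~\cite{Chen}, are weaker than the linear bounds for Monge arrays. We do not settle Chen's question of an $\Oh(n+r\operatorname{polylog}n)$ bound for the recurrence with $r$ rectangles.
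\end{enumerate}

\end{document}
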